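\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dPhi}{\partial_{\Mcal}\Phi}
\newcommand{\env}{\Phi_{1/\hat\rho}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{A Constant Ratio Suffices:\\ Sharp Rates and an Exact Threshold for Stackelberg Learning Rates}
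\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training the last layer of a network faster than its body can be viewed as minimizing a Stackelberg objective, in which the last layer best responds to the body. Zeng, Bhatt, and Ganesh showed that projected stochastic subgradient descent on two time scales finds stationary points of this objective at the rate $\widetilde\Ocal(k^{-2/5})$ when the objective is weakly convex and possibly non-smooth. We prove the rate $\Ocal(k^{-1/2})$ for the same algorithm, under the same assumptions and in the same stationarity measure. It holds whenever the ratio of the two learning rates is a constant larger than $\kappa^2$, where $\kappa$ is the condition number of the last-layer problem. Both the rate and the threshold are sharp. No deterministic schedule has a better dimension-free rate, and every polynomial schedule with separated time scales is strictly slower. Convergence persists at the ratio $\kappa^2$, while at any smaller ratio the iterates can stay forever among the maximizers of a strongly convex objective, however small the steps are. For strongly convex Stackelberg objectives we also improve the rate $\Ocal(k^{-2/3})$ to $\Ocal(k^{-1})$. The analysis compares the iterates with an implicit proximal sequence whose speed is paid for by the decrease of the objective.
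\end{abstract}

\section{Introduction}

A neural network usually consists of a non-linear body with weights $M$ and a linear head with weights $w$. For a fixed body, a regularized convex loss has a unique optimal head $w^\star(M)$. If the head is given the larger learning rate, it stays near $w^\star(M)$, and the body approximately descends the reduced loss $\Phi(M)=f(M,w^\star(M))$.

\citet{zeng2026} turn this picture into a finite-time guarantee that allows constraints on both blocks and a loss that is not differentiable in $M$. Their main result, Theorem 3.6, takes a body learning rate $\alpha_k\propto k^{-3/5}$ and a head learning rate $\beta_k\propto k^{-2/5}$, and bounds a squared stationarity measure by $\widetilde\Ocal(k^{-2/5})$. If the exact head were available at every step, the rate would be $\Ocal(k^{-1/2})$ \citep{davis2019}. The gap comes from a tracking error of order $\alpha_k^2/\beta_k^2$, which forces the ratio $\beta_k/\alpha_k$ to diverge. The known ways of removing this term, without changing the algorithm, need a Lipschitz derivative of $w^\star$ or of $\Phi$. Neither is available here.

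We show that the term can be removed anyway, and we determine exactly how much faster the head has to learn. Below, $\kappa=L/\lambda$, where $L$ is the Lipschitz constant and $\lambda$ the strong convexity constant in the assumptions of \citet{zeng2026}.

\medskip
\noindent\textbf{Main Contributions}
\begin{itemize}
\item We prove the rate $\Ocal(k^{-1/2})$ for every constant ratio $\beta_k/\alpha_k>\kappa^2$ (Theorem~\ref{thm:wc}). The bound has no logarithmic factor, and it needs neither the horizon nor an upper bound on the step sizes. When $\Phi$ is strongly convex, the last iterate converges at the rate $\Ocal(k^{-1})$ (Theorem~\ref{thm:sc}).

\item We prove matching lower bounds for the algorithm in the weakly convex case (Theorem~\ref{thm:lower}). No deterministic schedule beats $k^{-1/2}$. The schedule $\alpha_k\propto k^{-a}$, $\beta_k\propto k^{-b}$ with $0<b<a<1$ has worst-case rate exactly $k^{-\min\{1-a,b\}}$. In particular, the exponent $2/5$ is the true one for the schedule of \citet{zeng2026}.

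\item We show that $\kappa^2$ is the exact threshold, including its constant (Theorem~\ref{thm:threshold}). The algorithm still converges at the ratio $\kappa^2$. For every smaller ratio there is a noiseless instance with strongly convex $\Phi$ on which it fails for all sufficiently small step sizes.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Bi-Level Optimization and Two-Time-Scale Stochastic Approximation.}
The exponents $2/5$ and $2/3$ appear for smooth bi-level problems in \citet{hong2023}. \citet{chen2021} and \citet{shen2022} reach $k^{-1/2}$ with a constant ratio when the lower-level solution map is smooth. The closest result to ours is that of \citet{huang2024}, who obtain $\Ocal(k^{-1/2})$ without smoothness of that map. Their iterations have no projections, and their reduced objective has a Lipschitz gradient. \citet{chandak2025} proves $\Ocal(k^{-1})$ for unprojected iterations with Lipschitz, contractive operators. His proof subtracts an exponentially averaged noise from the slow iterate, a device that also appears in \citet{bravo2024}. Our auxiliary sequence is motivated by his. However, removing the noise is not enough for us, since a subgradient method oscillates at full speed around a kink even when there is no noise. We therefore define the sequence by an implicit step.

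\medskip
\noindent\textbf{Weakly Convex Optimization.}
The stationarity measure and the single-level rate $\Ocal(k^{-1/2})$ are due to \citet{davis2019}. Their theorem would apply to the joint loss if $f$ were weakly convex in $(M,w)$, but here only $\Phi$ is. For non-smooth weakly convex, strongly concave min-max problems, \citet{hu2024} give a single-loop method that maintains an estimate of the proximal point as an extra variable. Our proximal sequence appears only in the proof.

\medskip
\noindent\textbf{Lower Bounds and Step Size Ratios.}
For smooth gradient descent-ascent, \citet{li2022} show that a ratio of order $\kappa$ governs local convergence. \citet{ha2026} shows that a ratio of order $\kappa^2$ is needed for global guarantees in smooth nonconvex-P{\L} games. Our threshold concerns two blocks that minimize the same loss, and it is exact. Our hard instances adapt three known ideas. Spending a fresh coordinate on the noise of each step is due to \citet{drori2020}, and \citet{ha2026} uses it with the same squared-sine profile as we do. That fluctuations of the fast variable can bias the slow one is shown by \citet{sarkar2026}. Lipschitz functions with large Clarke subdifferentials are used to produce periodic subgradient dynamics by \citet{daniilidis2020}.

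\section{Formulation}

Let $\Mcal$ and $\Wcal$ be non-empty compact convex subsets of Euclidean spaces, and let $f(M,w)=\E_{\xi\sim\mathcal D}[\ell(M,w,\xi)]$. The sample loss $\ell$ is Lipschitz in $M$ and differentiable in $w$. We write $\partial$ for the Clarke subdifferential \citep{clarke1990}, and $G_M(M,w,\xi)\in\partial_M\ell(M,w,\xi)$ for a measurable selection. Starting from $(M_0,w_0)\in\Mcal\times\Wcal$, the algorithm draws i.i.d.\ samples $\xi_k\sim\mathcal D$ and sets
\begin{equation}\label{eq:algo}
\begin{aligned}
M_{k+1}&=\proj_{\Mcal}\big(M_k-\alpha_kG_M(M_k,w_k,\xi_k)\big),\\
w_{k+1}&=\proj_{\Wcal}\big(w_k-\beta_k\nabla_w\ell(M_k,w_k,\xi_k)\big).
\end{aligned}
\end{equation}
All step sizes are positive and deterministic. The Stackelberg problem is
\[
\Phi^\star=\min_{M\in\Mcal}\Phi(M),\qquad \Phi(M)\triangleq f(M,w^\star(M)),\qquad w^\star(M)\triangleq\argmin_{w\in\Wcal}f(M,w).
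\]
We abbreviate $\dPhi(M)\triangleq\partial\Phi(M)+N_{\Mcal}(M)$, where $N_\Mcal$ is the normal cone.

\section{A Constant Ratio Optimizes the Stackelberg Objective}\label{sec:main}

We work under the four assumptions of \citet{zeng2026}. So that derivatives at boundary points make sense, they are understood to hold on open convex neighborhoods of $\Mcal$ and $\Wcal$.

\begin{assumption}\label{as:sc}
For every $M$, the function $f(M,\cdot)$ is $\lambda$-strongly convex, where $\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:wc}
The function $\Phi$ is $\rho$-weakly convex for some $\rho\ge0$. Thus, for all $M,M'$ and $\nu\in\partial\Phi(M)$,
\[
\Phi(M')\ge\Phi(M)+\langle\nu,M'-M\rangle-\frac\rho2\|M'-M\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
For all $M,w$, we have $g(M,w)\triangleq\E[G_M(M,w,\xi)]\in\partial_Mf(M,w)$ and $\E[\nabla_w\ell(M,w,\xi)]=\nabla_wf(M,w)$. Both estimators have variance at most $\sigma^2$.
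\end{assumption}

\begin{assumption}\label{as:lip}
For all $M,M',w,w',\xi$,
\begin{align*}
|f(M,w)-f(M',w')|&\le L(\|M-M'\|+\|w-w'\|),\\
\|G_M(M,w,\xi)-G_M(M,w',\xi)\|&\le L\|w-w'\|,\\
\|\nabla_w\ell(M,w,\xi)-\nabla_w\ell(M',w',\xi)\|&\le L(\|M-M'\|+\|w-w'\|).
\end{align*}
\end{assumption}

Fix $\hat\rho>\rho$. The Moreau envelope is
\[
\env(M)\triangleq\min_{M'\in\Mcal}\Big\{\Phi(M')+\frac{\hat\rho}2\|M'-M\|^2\Big\},
\]
and $\hat M$ denotes the minimizer. By \citet[Lemma 2.2]{davis2019},
\begin{equation}\label{eq:moreau}
\nabla\env(M)=\hat\rho(M-\hat M)\in\dPhi(\hat M).
\end{equation}
The quantity bounded in Theorem 3.6 of \citet{zeng2026} is
\[
\Ecal_k\triangleq\min_{t<k}\E\Big[\dist\big(0,\dPhi(\hat M_t)\big)^2\Big].
\]
Our bounds involve the constants
\[
\kappa=\frac L\lambda,\quad B^2=L^2+\sigma^2,\quad K=\max\{2\hat\rho,L\kappa\},\quad \gamma=\frac{\hat\rho}{\hat\rho-\rho},\quad \Delta=\max_{\Mcal\times\Wcal}f-\min_{\Mcal\times\Wcal}f,
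\]
and, for a parameter $\delta\in(0,1]$, the error terms
\begin{equation}\label{eq:eta}
\eta_t\triangleq B^2\alpha_t\Big(\frac{12K}{\delta}\alpha_t+L\kappa\beta_t\Big).
\end{equation}

\begin{theorem}\label{thm:wc}
Suppose that Assumptions~\ref{as:sc}--\ref{as:lip} hold, and let $\delta\in(0,1]$ and $j\ge0$. If the sequence $(\beta_t/\alpha_t)_{t\ge j}$ is non-decreasing and at least $(1+\delta)\kappa^2$, then for all $k>j$
\begin{equation}\label{eq:main}
\Ecal_k\le\frac{\sum_{t=j}^{k-1}\alpha_t\E\|\nabla\env(M_t)\|^2}{\sum_{t=j}^{k-1}\alpha_t}
\le4\gamma^2\,\frac{\Delta+\sum_{t=j}^{k-1}\eta_t}{\sum_{t=j}^{k-1}\alpha_t}.
\end{equation}
In particular, if $\alpha_t=\alpha_0/\sqrt{t+1}$ and $\beta_t=r\alpha_t$ with any $\alpha_0>0$ and $r\ge(1+\delta)\kappa^2$, then for all $k\ge1$
\begin{equation}\label{eq:half}
\Ecal_k\le\frac{8\gamma^2}{\sqrt k}\left(\frac{\Delta}{\alpha_0}+\alpha_0B^2\Big(\frac{12K}\delta+L\kappa r\Big)\right).
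\end{equation}
\end{theorem}

The corresponding bound of \citet{zeng2026} has an additional term of order $\sum_t\alpha_t^3/\beta_t^2$ in the numerator. It arises because the target $w^\star(M_t)$ of the head can move by an amount of order $\alpha_t$ in every step, even at a stationary point. We instead measure the head against $w^\star(Z_t)$, where $Z_t$ follows $M_t$ by implicit proximal steps. An implicit step dissipates an amount of objective value proportional to its squared speed, whether or not $\Phi$ is smooth. This dissipation pays for the motion of the target.

The same argument improves Theorem 3.7 of \citet{zeng2026}, whose rate is $\Ocal(k^{-2/3})$.

\begin{theorem}\label{thm:sc}
Suppose that Assumptions~\ref{as:sc}--\ref{as:lip} hold and that $\Phi$ is $\lambda_\Phi$-strongly convex, with minimizer $M^\star$ over $\Mcal$. Let $\delta\in(0,1]$ and $\mu=\min\{\lambda_\Phi,\delta L\kappa/12\}$. Take $\alpha_t=\alpha_0/(t+1)$ and $\beta_t=r\alpha_t$, with $\alpha_0\ge2/\mu$ and $r\ge(1+\delta)\kappa^2$. Then for all $k\ge0$
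\[
\E\|M_k-M^\star\|^2\le\frac{8\Delta}{\mu(k+1)^2}+\frac{48\,\alpha_0^2B^2L\kappa\,(12/\delta+r)}{\mu(k+1)}.
\]
\end{theorem}

\section{What Limits Faster Convergence}\label{sec:limits}

We now show that the ratio $\beta_k/\alpha_k$ is constrained from both sides.

\medskip
\noindent\textbf{Factor I: Sampling Noise.}
Let $\mathcal P$ be the class of instances, in any dimension and with any initial point, that satisfy Assumptions~\ref{as:sc}--\ref{as:lip} with $(\lambda,L,\rho,\sigma)=(1,4,9,1)$ and have $\Delta\le4$. For this class we take $\hat\rho=18$.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and any step sizes $(\alpha_t,\beta_t)_{t<k}$.
\begin{enumerate}
\item[(a)] Some instance in $\mathcal P$ has $\Ecal_k\ge\frac49k^{-1/2}$.
\item[(b)] Some instance in $\mathcal P$ has $\Ecal_k\ge\frac49\min\{1,(\sum_{t<k}\alpha_t)^{-1}\}$.
\item[(c)] If $\alpha_t\le1/2$ and $\beta_t\le1$ for all $t<k$, then some instance in $\mathcal P$ with $1$-strongly convex $\Phi$ has both $\Ecal_k$ and $\E\|M_k-M^\star\|^2$ at least $\frac1{110}\min_{t<k}\beta_t$.
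\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:poly}
Let $\alpha_t=\alpha_0(t+1)^{-a}$ and $\beta_t=\beta_0(t+1)^{-b}$, where $0<b\le a<1$, $\alpha_0\le1/2$ and $\beta_0\le1$. If $a=b$, assume also $\beta_0>\kappa^2\alpha_0$. Then, as $k\to\infty$,
\[
\sup_{\mathcal P}\Ecal_k=\Theta\big(k^{-\min\{1-a,\,b\}}\big).
\]
\end{corollary}

The exponent equals $1/2$ only when $a=b=1/2$, so any polynomial separation of the time scales costs a power of $k$. Part (c) also shows that the exponent $2/3$ is exact for the strongly convex schedule of \citet{zeng2026}, in which $\beta_k$ is of order $k^{-2/3}$.

\medskip
\noindent\textbf{Factor II: Lag of the Head.}
A head that lags behind its best response biases the update of the body. The resulting motion of the body can in turn sustain the lag. The next theorem locates the ratio at which this feedback becomes possible.

\begin{theorem}\label{thm:threshold}
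Let $\beta_t=r\alpha_t$ for all $t$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:sc}--\ref{as:lip}, if $r=\kappa^2$ and $\alpha_t=\alpha_0(t+1)^{-2/3}$, then $\Ecal_k=\Ocal(k^{-1/3})$.
\item[(b)] Let $0<\lambda\le L$ and $0<r<\kappa^2$. There are constants $\bar\alpha,R,\lambda_\Phi>0$, an initial point, and a noiseless instance on $\R^2\times\R^2$ with the following properties. Assumptions~\ref{as:sc}--\ref{as:lip} hold with the given $\lambda$ and $L$, we have $\Delta\le\lambda$,
\[
\Mcal=\{M:\|M\|\le R\},\qquad\Phi(M)=\frac{\lambda_\Phi}2\|M\|^2,
\]
and for every sequence $\alpha_t\in(0,\bar\alpha]$ the iterates satisfy $\|M_t\|=R$ for all $t\ge0$.
\item[(c)] Given also a horizon $k$ and a sequence $\alpha_t\in(0,\bar\alpha]$, there is an instance with the same constants and the same $\Phi$ in which $f$ is $C^\infty$, the gradients are exact, and $\|M_t\|=R$ for all $t\le k$.
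\end{enumerate}
\end{theorem}

In (b) and (c) the iterates maximize $\Phi$ over $\Mcal$, and $\Ecal_k=\big(\lambda_\Phi\hat\rho R/(\lambda_\Phi+\hat\rho)\big)^2$ does not decrease with $k$. Hence, for a constant ratio and small steps, the assumptions guarantee convergence if and only if $r\ge\kappa^2$. This excludes a uniform learning rate whenever $\kappa>1$.

The activation function in (b) is Lipschitz but highly irregular. For definable losses, stochastic subgradient methods are known to approach critical points asymptotically \citep{davis2020}. Part (c) shows that below the threshold no rate can be expressed through the constants in our assumptions, even for smooth losses.

\section{Applications}

\noindent\textbf{Regression with ReLU.}
Consider the one-neuron example of \citet{zeng2026}, $f(M,w)=(wM_+-1)^2+\frac\lambda2w^2$, where $M_+=\max\{M,0\}$ and $\Wcal$ contains the unconstrained best responses. Then $\Phi(M)=\lambda/(\lambda+2M_+^2)$ has a Lipschitz derivative, so Theorem~\ref{thm:wc} applies. The single-level theory does not apply to $f$, because $f(\cdot,w)$ has a concave kink at $0$ for every $w>0$.

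Assumption~\ref{as:wc} is nevertheless a real restriction for ReLU networks. Take one neuron, two orthonormal inputs, and both labels equal to $1$. With $a_i=(M^i)_+$,
\[
\Phi(M)=2-\frac{(a_1+a_2)^2}{a_1^2+a_2^2+\lambda/2}.
\]
This function has a concave kink at $M=(0,1)$, so it is not weakly convex. Thus Lemma 5.1 of \citet{zeng2026} does not hold for all ReLU regression problems. We do not use it.

\medskip
\noindent\textbf{Min-Max Problems.}
Suppose instead that $f$ is $\rho$-weakly convex in $M$ and $\lambda$-strongly concave in $w$, that Assumptions~\ref{as:noise} and~\ref{as:lip} hold, and that \eqref{eq:algo} ascends in $w$. Let $w^\star(M)$ be the maximizer. Then $\Phi=\max_{w\in\Wcal}f(\cdot,w)$ is $\rho$-weakly convex. Also $g(M,w^\star(M))\in\partial\Phi(M)$, because $f(\cdot,w^\star(M))$ is a weakly convex minorant of $\Phi$ that touches it at $M$. These facts replace Lemma~\ref{lem:basic}(iii), and parts (i) and (ii) of that lemma apply to $-f$. The only other change in the proof is that \eqref{eq:init} becomes $V_j\le2\Delta$. So Theorem~\ref{thm:wc} holds with $2\Delta$ in place of $\Delta$ for projected stochastic subgradient descent-ascent with one sample per step.

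\section{Concluding Remarks \& Future Directions}

In the non-smooth, constrained Stackelberg model, the head should learn faster than the body by a constant factor. Any factor above $\kappa^2$ gives the same order of convergence as an exact best response, a smaller factor can destroy convergence, and a polynomially growing factor slows it down. These are worst-case statements, and particular losses may tolerate much smaller ratios. Our lower bounds concern algorithm \eqref{eq:algo} with deterministic step sizes, and Theorem~\ref{thm:lower}(a) uses a dimension that grows with $k$. We do not know whether the rate $k^{-1/3}$ at the critical ratio is tight. It would also be useful to find the ratio adaptively when $\kappa$ is unknown.

\appendix

\section{Notation and Intermediate Results}

We write $\E_t$ for the expectation conditional on $\xi_0,\dots,\xi_{t-1}$. Since $f$ is $L$-Lipschitz in each block, $\|g\|\le L$ and $\|\nabla_wf\|\le L$. Hence
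\begin{equation}\label{eq:second}
\E_t\|G_M(M_t,w_t,\xi_t)\|^2\le B^2,\qquad\E_t\|\nabla_w\ell(M_t,w_t,\xi_t)\|^2\le B^2.
\end{equation}
For $M,M'\in\Mcal$, $s\in\dPhi(M)$ and $s'\in\dPhi(M')$, Assumption~\ref{as:wc} and the definition of the normal cone give
\begin{align}
\Phi(M')&\ge\Phi(M)+\langle s,M'-M\rangle-\frac\rho2\|M'-M\|^2,\label{eq:wc}\\
\langle s-s',M-M'\rangle&\ge-\rho\|M-M'\|^2.\label{eq:hypo}
\end{align}

The first lemma collects basic facts. The Lipschitz bound on $w^\star$ and the subdifferential formula are also stated by \citet{zeng2026}.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:sc} and~\ref{as:lip}, the following hold for all $M$ and all $w\in\Wcal$.
\begin{enumerate}
\item[(i)] We have $\langle\nabla_wf(M,w),w-w^\star(M)\rangle\ge\lambda\|w-w^\star(M)\|^2$ and $f(M,w)-\Phi(M)\ge\frac\lambda2\|w-w^\star(M)\|^2$. In particular, $\|w-w^\star(M)\|\le\kappa$.
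\item[(ii)] The map $w^\star$ is $\kappa$-Lipschitz.
\item[(iii)] The function $\Phi$ is $L$-Lipschitz, and $\partial\Phi(M)=\partial_Mf(M,w^\star(M))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:wc}, for all $M,Z\in\Mcal$ and $s\in\dPhi(Z)$,
\[
\|\nabla\env(M)\|\le\gamma\big(\|s\|+2\hat\rho\|M-Z\|\big).
\]
\end{lemma}

\noindent\textbf{The Auxiliary Sequence.}
Split the mean direction of the body update as $g(M_t,w_t)=\nu_t+v_t$, where
\[
\nu_t\triangleq g(M_t,w^\star(M_t))\in\partial\Phi(M_t),\qquad\|v_t\|\le L\|w_t-w^\star(M_t)\|.
\]
The inclusion follows from Lemma~\ref{lem:basic}(iii), and the bound from Assumption~\ref{as:lip}. Given a starting index $j$, set $Z_j=M_j$ and, for $t\ge j$,
\begin{equation}\label{eq:Z}
Z_{t+1}\triangleq\argmin_{Z\in\Mcal}\Big\{\Phi(Z)+\langle v_t,Z\rangle+\frac K2\|Z-M_t\|^2+\frac1{2\alpha_t}\|Z-Z_t\|^2\Big\}.
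\end{equation}
Since $K>\rho$, this problem is strongly convex, and its minimizer is a continuous function of $(v_t,M_t,Z_t)$. In particular, \emph{$Z_{t+1}$ is determined by $\xi_0,\dots,\xi_{t-1}$.} The same is true of
\[
u_t\triangleq\frac{Z_{t+1}-Z_t}{\alpha_t},\qquad d_t\triangleq M_t-Z_{t+1},\qquad e_t\triangleq w_t-w^\star(Z_{t+1}).
\]
The optimality condition of \eqref{eq:Z} reads
\begin{equation}\label{eq:s}
s_t\triangleq Kd_t-v_t-u_t\in\dPhi(Z_{t+1}).
\end{equation}
By Lemma~\ref{lem:basic}(ii) and $L\kappa\le K$,
\begin{equation}\label{eq:bias}
\|v_t\|\le L\|e_t\|+K\|d_t\|.
\end{equation}
For each $t$ all these variables are bounded, so the expectations below are finite.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:wc}}

The proof combines three one-step estimates, which are proved in Appendix~\ref{sec:props}. They hold under Assumptions~\ref{as:sc}--\ref{as:lip} for all $t\ge j$ and all positive step sizes.

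\begin{proposition}[Descent of the Auxiliary Sequence]\label{prop:descent}
\[
\Phi(Z_{t+1})\le\Phi(Z_t)+\frac{\alpha_t}2\Big(\big(L\|e_t\|+2K\|d_t\|\big)^2-\|s_t\|^2-\|u_t\|^2\Big)+\frac{\rho\alpha_t^2}2\|u_t\|^2.
\]
\end{proposition}

\begin{proposition}[Body-Layer Tracking]\label{prop:body}
\[
\E_t\|M_{t+1}-Z_{t+1}\|^2\le\|M_t-Z_t\|^2-\alpha_tK\|d_t\|^2-\alpha_t^2\|u_t\|^2+\alpha_t^2B^2.
\]
\end{proposition}

\begin{proposition}[Last-Layer Tracking]\label{prop:head}
\begin{align*}
\E_t\|w_{t+1}-w^\star(Z_{t+1})\|^2\le{}&\|w_t-w^\star(Z_t)\|^2+2\kappa\alpha_t\|u_t\|\|e_t\|\\
&-2\lambda\beta_t\|e_t\|^2+2L\beta_t\|d_t\|\|e_t\|+\beta_t^2B^2.
\end{align*}
\end{proposition}

We combine them in a form that also covers the critical ratio. Let $\theta\in[1,2]$ and $\delta\in(0,1]$, and suppose that $(\beta_t/\alpha_t)_{t\ge j}$ is non-decreasing and at least $\theta\kappa^2$. Put
\[
c_t=\frac{\theta L\kappa\alpha_t}{\beta_t},\qquad A=\frac{24K}\delta .
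\]
Then $c_{t+1}\le c_t\le\lambda$ and $A\ge\rho$. Define
\[
V_t\triangleq\Phi(Z_t)-\Phi^\star+\frac{c_t}2\|w_t-w^\star(Z_t)\|^2+\frac A2\|M_t-Z_t\|^2\ge0.
\]
Since $Z_j=M_j$, Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:init}
V_j\le f(M_j,w_j)-\Phi^\star\le\Delta.
\end{equation}

Write $x=\|u_t\|$, $y=L\|e_t\|$ and $z=K\|d_t\|$. We multiply Proposition~\ref{prop:head} by $c_t/2$ and use the relations $c_t\kappa\le L$, $c_t\beta_t\lambda=\theta L^2\alpha_t$ and $c_t\beta_t\le2L\kappa\alpha_t\le2K\alpha_t$. This gives
\[
\frac{c_{t+1}}2\E_t\|w_{t+1}-w^\star(Z_{t+1})\|^2\le\frac{c_t}2\|w_t-w^\star(Z_t)\|^2+\alpha_t\big(xy-\theta y^2+2yz\big)+L\kappa B^2\alpha_t\beta_t.
\]
Now add Proposition~\ref{prop:descent} and $A/2$ times Proposition~\ref{prop:body}. The terms in $\alpha_t^2\|u_t\|^2$ have total coefficient $(\rho-A)/2\le0$, so
\begin{align*}
\E_tV_{t+1}-V_t-\eta_t
&\le\alpha_t\Big(-\frac12\|s_t\|^2-\frac12x^2+\frac12(y+2z)^2+xy-\theta y^2+2yz-\frac{12}\delta z^2\Big)\\
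&=\alpha_t\Big(-\frac12\|s_t\|^2-\frac12(x-y)^2-(\theta-1)y^2+4yz+2z^2-\frac{12}\delta z^2\Big).
\end{align*}
Using $4yz\le\frac\delta2y^2+\frac8\delta z^2$ and $2\le2/\delta$, we obtain
\begin{equation}\label{eq:lyap}
\begin{gathered}
\E_tV_{t+1}\le V_t-\alpha_tD_t+\eta_t,\\
D_t\triangleq\frac12\|s_t\|^2+\frac{2K^2}\delta\|d_t\|^2+\Big(\theta-1-\frac\delta2\Big)L^2\|e_t\|^2.
\end{gathered}
\end{equation}
Next, Lemma~\ref{lem:transfer}, \eqref{eq:s} and $2\hat\rho\le K$ imply
\begin{equation}\label{eq:gradbound}
\|\nabla\env(M_t)\|^2\le2\gamma^2\big(\|s_t\|^2+K^2\|d_t\|^2\big)\le4\gamma^2\Big(\frac12\|s_t\|^2+\frac{2K^2}\delta\|d_t\|^2\Big).
\end{equation}

To prove the theorem, take $\theta=1+\delta$. Then $\|\nabla\env(M_t)\|^2\le4\gamma^2D_t$. Taking expectations in \eqref{eq:lyap}, summing over $j\le t<k$ and using \eqref{eq:init} gives the second inequality in \eqref{eq:main}. The first follows from \eqref{eq:moreau}.

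Finally, let $\alpha_t=\alpha_0(t+1)^{-a}$ and $\beta_t=\beta_0(t+1)^{-b}$ with $a,b\in(0,1)$, and choose $j=\lfloor k/2\rfloor$. There are at least $k/2$ indices $j\le t<k$, and each satisfies $k/2\le t+1\le k$. Therefore
\begin{equation}\label{eq:poly}
\frac{\Delta+\sum_{t=j}^{k-1}\eta_t}{\sum_{t=j}^{k-1}\alpha_t}\le\frac{2\Delta}{\alpha_0k^{1-a}}+2B^2\Big(\frac{12K\alpha_0}{\delta k^a}+\frac{L\kappa\beta_0}{k^b}\Big).
\end{equation}
The case $a=b=1/2$ gives \eqref{eq:half}. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

We apply \eqref{eq:lyap} with $j=0$, $\theta=1+\delta$, $\rho=0$ and $\hat\rho=L\kappa/2$, so that $K=L\kappa$. Strong convexity and \eqref{eq:s} give $\Phi(Z_{t+1})-\Phi^\star\le\|s_t\|^2/(2\lambda_\Phi)$. By \eqref{eq:second} and the non-expansiveness of projections,
\[
\E_t\|w_{t+1}-w^\star(Z_{t+1})\|^2\le2\|e_t\|^2+2\beta_t^2B^2,\qquad\E_t\|M_{t+1}-Z_{t+1}\|^2\le2\|d_t\|^2+2\alpha_t^2B^2.
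\]
Since $B^2(c_t\beta_t^2+A\alpha_t^2)\le2\eta_t$, it follows that
\[
\E_tV_{t+1}\le\frac{\|s_t\|^2}{2\lambda_\Phi}+\lambda\|e_t\|^2+A\|d_t\|^2+2\eta_t\le\frac{D_t}\mu+2\eta_t.
\]
The last step uses $\mu\le\lambda_\Phi$, $\mu\lambda\le\delta L^2/2$ and $\mu A\le2K^2/\delta$. Substituting in \eqref{eq:lyap},
\[
(1+\mu\alpha_t)\E V_{t+1}\le\E V_t+(1+2\mu\alpha_t)\eta_t.
\]
As $\mu\alpha_t\ge2/(t+1)$ and $\eta_t=\eta_0/(t+1)^2$, we get
\[
\E V_{t+1}\le\frac{t+1}{t+3}\E V_t+\frac{2\eta_0}{(t+1)^2}.
\]
Multiply by $(t+2)(t+3)$, which is at most $6(t+1)^2$, and sum over $t<k$. This yields
\[
(k+1)(k+2)\E V_k\le2\Delta+12k\eta_0.
\]
We also have $\Phi(Z_k)-\Phi^\star\ge\frac{\lambda_\Phi}2\|Z_k-M^\star\|^2$ and $A\ge\mu$, so
\[
\|M_k-M^\star\|^2\le2\|Z_k-M^\star\|^2+2\|M_k-Z_k\|^2\le\frac4\mu V_k.
\]
The claim follows from $\eta_0=\alpha_0^2B^2L\kappa(12/\delta+r)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:poly}}

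\noindent\textbf{Parts (a) and (b).}
For (a), let $\epsilon=k^{-1/4}$ and $I=\{t<k:\alpha_t\ge\epsilon^2\}$. For (b), let $\epsilon^2=\min\{1,(\sum_{t<k}\alpha_t)^{-1}\}$ and $I=\emptyset$. In both cases
\begin{equation}\label{eq:eps}
0<\epsilon\le1,\qquad|I|\epsilon^4\le1,\qquad\epsilon^2\sum_{t<k,\ t\notin I}\alpha_t\le1.
\end{equation}
Write $M=(M^0,\dots,M^k)\in\R^{k+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_k$, and define
\[
H(M)=\epsilon M^0+\sum_{t\in I}\epsilon^2\alpha_t\sin^2\Big(\frac{\pi M^{t+1}}{2\alpha_t}\Big),\qquad\psi(z)=\int_0^z\min\{1,(2-|y|)_+\}\,dy.
\]
Then $\|\nabla H\|^2\le1+\pi^2/4<4$ and $\|\nabla^2H\|\le\pi^2/2<5$. The function $\psi$ is the identity on $[-1,1]$ and satisfies $|\psi|\le3/2$. Its derivative is bounded by $1$ and is $1$-Lipschitz. So $\psi\circ H$ is $2$-Lipschitz and has a $9$-Lipschitz gradient.

Let $\xi$ be a uniform random sign, and set
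\[
\ell(M,w,\xi)=\psi(H(M))+\xi\min_{1\le i\le k}|M^i|+\frac{w^2}2.
\]
Take $\Wcal=[-1,1]$, and let $\Mcal$ be the ball of radius $1+2\sum_{t<k}\alpha_t$ around $0$. Then $\Phi=\psi\circ H$. Let $i(M)$ be the first index that attains the minimum, use the convention $\sgn(0)=1$, and choose
\[
G_M(M,w,\xi)=\nabla\Phi(M)+\xi\sgn(M^{i(M)})\,\mathbf e_{i(M)}.
\]
This is a Clarke subgradient of $\ell$. Indeed, $M$ is a limit of points at which $i(M)$ is the only minimizing index and that coordinate is non-zero with the chosen sign. The instance belongs to $\mathcal P$.

Start at $M_0=0$ and $w_0=0$. Step $t$ has length at most $2\alpha_t$, so the projection on $\Mcal$ is inactive up to time $k$. We claim that for $t\le k$
\[
M_t=\Big(-\epsilon\sum_{i<t}\alpha_i,\ -\alpha_0\xi_0,\ \dots,\ -\alpha_{t-1}\xi_{t-1},\ 0,\ \dots,\ 0\Big).
\]
At such a point, $\nabla H(M_t)=\epsilon\mathbf e_0$, and $H(M_t)=-\epsilon^2\sum_{i<t,\,i\notin I}\alpha_i$ lies in $[-1,0]$ by \eqref{eq:eps}. Hence $\nabla\Phi(M_t)=\epsilon\mathbf e_0$. Moreover $i(M_t)=t+1$ if $t<k$. The claim follows by induction.

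Since $\Phi$ is $2$-Lipschitz, $9\|\hat M_t-M_t\|^2\le2\|\hat M_t-M_t\|$. So $\hat M_t$ is interior to $\Mcal$, and $\nabla\Phi(\hat M_t)=18(M_t-\hat M_t)$. Consequently
\[
\epsilon=\|\nabla\Phi(M_t)\|\le\|\nabla\Phi(\hat M_t)\|+9\|M_t-\hat M_t\|=\tfrac32\|\nabla\Phi(\hat M_t)\|.
\]
Thus $\Ecal_k\ge\frac49\epsilon^2$, which proves both parts.

\medskip
\noindent\textbf{Part (c).}
Let $\Mcal=[-1,1]$, $\Wcal=[0,1]$ and
\[
\ell(M,w,\xi)=\tfrac12M^2+\tfrac12(M+w)^2+\xi w,
\]
again with a uniform sign $\xi$. This instance is in $\mathcal P$. Its objective $\Phi(M)=\frac12M^2+\frac12\dist(-M,[0,1])^2$ is $1$-strongly convex, with $M^\star=0$. Start at $(M_0,w_0)=(-1,1)$ and write $m_t=-M_t$. By induction $m_t\in[0,1]$, and
\[
m_{t+1}=(1-2\alpha_t)m_t+\alpha_tw_t,\qquad w_{t+1}=\proj_{[0,1]}\big((1-\beta_t)w_t+\beta_tm_t-\beta_t\xi_t\big).
\]
Define $y_0=1$ and $y_{t+1}=(1-\beta_t)y_t-\beta_t\xi_t$. Then $|y_t|\le1$. Since the projection is monotone and $m_t\ge0$, induction gives $w_t\ge(y_t)_+$. As $\E y_t\ge0$, we get $\E w_t\ge\frac12\E|y_t|$.

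Let $\underline\beta=\min_{t<k}\beta_t$. The inequality $\E y_{t+1}^2=(1-\beta_t)^2\E y_t^2+\beta_t^2\ge(1-\beta_t)^2\E y_t^2+\beta_t\underline\beta$ shows by induction that $\E y_t^2\ge\underline\beta/2$ for $t\le k$. The variable $y_t$ is a constant plus a weighted sum of independent signs, so $\E y_t^4\le3(\E y_t^2)^2$. H\"older's inequality $\E y_t^2\le(\E|y_t|)^{2/3}(\E y_t^4)^{1/3}$ then gives $(\E|y_t|)^2\ge\underline\beta/6$.

Therefore $\E w_t\ge\frac12\sqrt{\underline\beta/6}$. The recursion for $m_t$ now gives $\E m_t\ge\frac14\sqrt{\underline\beta/6}$ by induction, and so $\E m_t^2\ge\underline\beta/96$ for all $t\le k$. Finally, $\hat M_t=\frac{18}{19}M_t$ is interior, and $\dist(0,\dPhi(\hat M_t))=\frac{18}{19}m_t$. Since $(18/19)^2/96>1/110$, both claims follow.

\medskip
\noindent\textbf{Corollary~\ref{cor:poly}.}
The lower bound follows from parts (b) and (c). For the upper bound, the ratio $\beta_t/\alpha_t$ is non-decreasing. For some fixed $\delta\in(0,1]$ and all large $k$, it is at least $(1+\delta)\kappa^2$ when $t\ge\lfloor k/2\rfloor$. Now apply \eqref{eq:main} and \eqref{eq:poly}. \qed

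\subsection{Proof of Theorem~\ref{thm:threshold}}

\noindent\textbf{Part (a).}
Apply \eqref{eq:lyap} with $\theta=1$, $j=\lfloor k/2\rfloor$ and $\delta=k^{-1/3}$. By Lemma~\ref{lem:basic}(i), $\|e_t\|\le\kappa$. Hence \eqref{eq:gradbound} gives $\|\nabla\env(M_t)\|^2\le4\gamma^2(D_t+\delta L^2\kappa^2/2)$. Summing as before and using \eqref{eq:poly} with $a=b=2/3$,
\[
\Ecal_k\le4\gamma^2\left(\frac{2\Delta/\alpha_0+24KB^2\alpha_0+L^2\kappa^2/2}{k^{1/3}}+\frac{2L\kappa^3B^2\alpha_0}{k^{2/3}}\right).
\]

\medskip
\noindent\textbf{The Instances for Parts (b) and (c).}
We identify $\R^2$ with $\mathbb C$. The construction rests on the following recursion, in which the body rotates on the unit circle and the head trails behind it.

\begin{lemma}\label{lem:rotation}
Let $\vartheta\in(0,1)$, $m=(1-\vartheta)/2$ and $q^\star=\vartheta+\mathrm i\sqrt{\vartheta(1-\vartheta)}$. There is $\varepsilon\in(0,1]$, depending only on $\vartheta$, with the following property. For any $h_t\in(0,\varepsilon]$ and any $\zeta_t\in\mathbb C$ with $|\zeta_t|\le\varepsilon$, the recursion
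\begin{equation}\label{eq:rot}
\begin{aligned}
x_{t+1}&=\proj_{\{|x|\le1\}}\big(x_t+h_t((1-m)x_t-\omega_t+\zeta_t)\big),\\
\omega_{t+1}&=\proj_{\{|\omega|\le4\}}\big(\omega_t+\vartheta h_t(x_t+\zeta_t-\omega_t)\big),
\end{aligned}
\end{equation}
started at $(x_0,\omega_0)=(1,q^\star)$, satisfies $|x_t|=1$ for all $t$.
\end{lemma}

Choose $\kappa_0\in(\sqrt r,\kappa)$ and put $\vartheta=r/\kappa_0^2$. Take $m,q^\star,\varepsilon$ from the lemma, and set
\[
R=\frac1{9\kappa},\qquad\lambda_\Phi=\lambda m\kappa_0^2,\qquad\bar\alpha=\frac{\varepsilon}{\lambda\kappa_0^2}.
\]
Call $\phi:\R\to\R$ \emph{admissible} if it is $(\kappa/\kappa_0)$-Lipschitz and $|\phi(z)-z|\le\varepsilon R/2$ for all $z$. For an admissible $\phi$, applied to each of the two coordinates, define
\begin{gather*}
\ell=f(M,w)=\frac{\lambda_\Phi}2\|M\|^2+\frac\lambda2\|w-\kappa_0\phi(M)\|^2,\\
\Mcal=\{\|M\|\le R\},\qquad\Wcal=\{\|w\|\le4\kappa_0R\}.
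\end{gather*}

We check the assumptions on the neighborhoods $\|M\|<2R$ and $\|w\|<5\kappa_0R$. The function $f$ is $\lambda$-strongly convex in $w$. Since $\|\phi(M)\|\le3R$, we have $w^\star(M)=\kappa_0\phi(M)$ and $\Phi(M)=\frac{\lambda_\Phi}2\|M\|^2$. The gradient $\nabla_wf=\lambda(w-\kappa_0\phi(M))$ is $L$-Lipschitz in each block. Since $\|w-\kappa_0\phi(M)\|\le8\kappa R$, the function $f$ has Lipschitz constant at most $8LR\le L$ in $w$, and at most $2\lambda_\Phi R+8L\kappa R\le L$ in $M$. On $\Mcal\times\Wcal$ we have $0\le f\le\frac\lambda2\cdot65\kappa^2R^2\le\lambda$. It remains to choose $\phi$ and a selection $G_M$ that is $L$-Lipschitz in $w$.

Start at $(M_0,w_0)=(R,\kappa_0Rq^\star)$. Suppose that at the current iterate
\begin{equation}\label{eq:G}
G_M(M,w)=\lambda_\Phi M+\lambda\kappa_0\big(w-\kappa_0\phi(M)\big).
\end{equation}
This is the gradient of $f(\cdot,w)$ whenever $\phi'=-1$ at both coordinates of $M$. Then a step of \eqref{eq:algo} is exactly a step of \eqref{eq:rot} in the variables
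\[
x_t=\frac{M_t}R,\qquad\omega_t=\frac{w_t}{\kappa_0R},\qquad h_t=\lambda\kappa_0^2\alpha_t,\qquad\zeta_t=\frac{\phi(M_t)-M_t}R.
\]
Here $\lambda\beta_t=\vartheta h_t$, $h_t\le\varepsilon$ and $|\zeta_t|\le\varepsilon$.

\medskip
\noindent\textbf{Part (b).}
Let $U\subset\R$ be a dense open set of Lebesgue measure at most $\varepsilon R/4$, and let $\phi(z)=z-2\int_0^z\mathbf 1_U$. This function is $1$-Lipschitz and admissible, and $\phi'=-1$ on $U$. Define $G_M$ by \eqref{eq:G} everywhere. It is $L$-Lipschitz in $w$ and continuous in $M$. On the dense open set $U\times U$, the function $f(\cdot,w)$ is smooth with gradient $G_M(\cdot,w)$. The Clarke subdifferential has a closed graph, so $G_M(M,w)\in\partial_Mf(M,w)$ for every $M$. Lemma~\ref{lem:rotation} gives $\|M_t\|=R$ for all $t$.

\medskip
\noindent\textbf{Part (c).}
Run \eqref{eq:rot} with the given steps and $\zeta_t=0$. Let $S\subset\R$ be the finite set of coordinates of $Rx_0,\dots,Rx_k$. Choose an even, compactly supported $C^\infty$ function $\chi_1$ with
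\[
\chi_1(0)=-2,\qquad-2\le\chi_1\le\kappa/\kappa_0-1,\qquad\int_0^\infty\chi_1=0.
\]
A narrow negative bump between two wide, low positive bumps will do. Then $\chi(z)=\int_0^z\chi_1$ is supported in some interval $[-T,T]$. Put
\[
\phi(z)=z+\tau\sum_{s\in S}\chi\Big(\frac{z-s}\tau\Big).
\]
Take $\tau>0$ so small that the intervals $[s-\tau T,s+\tau T]$ are disjoint and $\tau\max|\chi|\le\varepsilon R/2$. Then $\phi$ is smooth and admissible, with $\phi(s)=s$ and $\phi'(s)=-1$ for all $s\in S$. The exact gradient $\nabla_Mf$ is $L$-Lipschitz in $w$. At each of the points $Rx_t$, $t\le k$, it has the form \eqref{eq:G}, and $\phi(Rx_t)=Rx_t$. By induction $(M_t,w_t)=(Rx_t,\kappa_0R\omega_t)$ for $t\le k$, and Lemma~\ref{lem:rotation} completes the proof. \qed

\section{Proof of Propositions}\label{sec:props}

\subsection{Proof of Proposition~\ref{prop:descent}}

Apply \eqref{eq:wc} at the point $Z_{t+1}$, with the subgradient $s_t$ and $M'=Z_t$:
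\[
\Phi(Z_{t+1})-\Phi(Z_t)\le\alpha_t\langle s_t,u_t\rangle+\frac{\rho\alpha_t^2}2\|u_t\|^2.
\]
We have $2\langle s_t,u_t\rangle=\|s_t+u_t\|^2-\|s_t\|^2-\|u_t\|^2$. By \eqref{eq:s} and \eqref{eq:bias},
\[
\|s_t+u_t\|=\|Kd_t-v_t\|\le L\|e_t\|+2K\|d_t\|.
\]
Combining these relations proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:body}}

The point $Z_{t+1}$ lies in $\Mcal$ and does not depend on $\xi_t$. Non-expansiveness of the projection and \eqref{eq:second} give
\[
\E_t\|M_{t+1}-Z_{t+1}\|^2\le\|d_t\|^2-2\alpha_t\langle\nu_t+v_t,d_t\rangle+\alpha_t^2B^2.
\]
Since $\nu_t\in\dPhi(M_t)$ and $s_t\in\dPhi(Z_{t+1})$, inequality \eqref{eq:hypo} gives $\langle\nu_t-s_t,d_t\rangle\ge-\rho\|d_t\|^2$. By \eqref{eq:s} and $K\ge2\rho$,
\[
\langle\nu_t+v_t,d_t\rangle\ge\langle Kd_t-u_t,d_t\rangle-\rho\|d_t\|^2\ge\frac K2\|d_t\|^2-\langle u_t,d_t\rangle.
\]
Finally, $M_t-Z_t=d_t+\alpha_tu_t$, so
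\[
\|d_t\|^2+2\alpha_t\langle u_t,d_t\rangle=\|M_t-Z_t\|^2-\alpha_t^2\|u_t\|^2.
\]
Substituting the last two displays in the first proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:head}}

The point $w^\star(Z_{t+1})$ lies in $\Wcal$ and does not depend on $\xi_t$. Hence
\[
\E_t\|w_{t+1}-w^\star(Z_{t+1})\|^2\le\|e_t\|^2-2\beta_t\langle\nabla_wf(M_t,w_t),e_t\rangle+\beta_t^2B^2.
\]
By Assumption~\ref{as:lip} and Lemma~\ref{lem:basic}(i),
\[
\langle\nabla_wf(M_t,w_t),e_t\rangle\ge\langle\nabla_wf(Z_{t+1},w_t),e_t\rangle-L\|d_t\|\|e_t\|\ge\lambda\|e_t\|^2-L\|d_t\|\|e_t\|.
\]
The inequality $\|p\|^2-\|q\|^2\le2\langle p,p-q\rangle$ and Lemma~\ref{lem:basic}(ii) give
\[
\|e_t\|^2-\|w_t-w^\star(Z_t)\|^2\le2\langle e_t,w^\star(Z_t)-w^\star(Z_{t+1})\rangle\le2\kappa\alpha_t\|u_t\|\|e_t\|.
\]
Substituting the last two displays in the first proves the claim. \qed

\section{Proof of Lemmas}

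\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Optimality gives $\langle\nabla_wf(M,w^\star(M)),w-w^\star(M)\rangle\ge0$. Together with strong convexity, this yields both inequalities. The first one and $\|\nabla_wf\|\le L$ give $\|w-w^\star(M)\|\le\kappa$.

(ii) Let $w=w^\star(M)$ and $w'=w^\star(M')$. By (i) and the optimality of $w'$,
\begin{align*}
\lambda\|w'-w\|^2&\le\langle\nabla_wf(M,w'),w'-w\rangle\\
&\le\langle\nabla_wf(M,w')-\nabla_wf(M',w'),w'-w\rangle\le L\|M-M'\|\|w'-w\|.
\end{align*}

(iii) A minimum of $L$-Lipschitz functions is $L$-Lipschitz. Fix $\bar M$, let $\bar w=w^\star(\bar M)$, and put $\Gamma(M)=f(M,\bar w)-\Phi(M)$. For any $M,M'$, let $w'=w^\star(M')$. Since $\Phi(M)\le f(M,w')$,
\begin{align*}
\Gamma(M')-\Gamma(M)&\le\big(f(M',\bar w)-f(M',w')\big)-\big(f(M,\bar w)-f(M,w')\big)\\
&\le L\|M'-M\|\|\bar w-w'\|\le L\kappa\|M'-M\|\|M'-\bar M\|.
\end{align*}
The second inequality integrates $\nabla_wf(M',\cdot)-\nabla_wf(M,\cdot)$ along the segment from $w'$ to $\bar w$. Exchanging $M$ and $M'$ shows that $\Gamma$ is $L\kappa\tau$-Lipschitz on the ball of radius $\tau$ around $\bar M$, for all small $\tau$. Hence $\Phi$ and $f(\cdot,\bar w)$ have the same Clarke directional derivatives at $\bar M$, and therefore the same subdifferential. \qed

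\subsection{Proof of Lemma~\ref{lem:transfer}}

By \eqref{eq:moreau} and \eqref{eq:hypo}, $\langle s-\hat\rho(M-\hat M),Z-\hat M\rangle\ge-\rho\|Z-\hat M\|^2$. Writing $M-\hat M=(M-Z)+(Z-\hat M)$ and using the Cauchy--Schwarz inequality gives
\[
(\hat\rho-\rho)\|Z-\hat M\|\le\|s\|+\hat\rho\|M-Z\|.
\]
Therefore $\hat\rho\|M-\hat M\|\le\hat\rho\|M-Z\|+\gamma(\|s\|+\hat\rho\|M-Z\|)$. The claim follows from $\gamma\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:rotation}}

We follow the relative position $q_t=\omega_t/x_t$. Consider the vector field
\[
Q(q)=\vartheta(1-q)+\mathrm i\,q\operatorname{Im}q.
\]
In the real coordinates $q=q_1+\mathrm iq_2$, it equals $\big(\vartheta(1-q_1)-q_2^2,\ q_2(q_1-\vartheta)\big)$. So $Q(q^\star)=0$, and the Jacobian at $q^\star$ is
\[
J=\begin{pmatrix}-\vartheta&-2\sqrt{\vartheta(1-\vartheta)}\\ \sqrt{\vartheta(1-\vartheta)}&0\end{pmatrix}.
\]
This matrix has negative trace and positive determinant. Hence there is a positive definite $P$ with $J^\top P+PJ=-I$. For the norm $|v|_P=\sqrt{v^\top Pv}$, there are then $c,\bar h>0$ such that
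\[
|(I+hJ)v|_P\le(1-2ch)|v|_P\qquad\text{for all $v$ and all $h\in(0,\bar h]$}.
\]
Choose $\tau>0$ so small that every $q$ in $\mathcal B=\{q:|q-q^\star|_P\le\tau\}$ satisfies
\[
|q-q^\star|\le m/2,\qquad|Q(q)-J(q-q^\star)|_P\le c\tau.
\]
We show by induction that $|x_t|=1$ and $q_t\in\mathcal B$, provided that $\varepsilon\le\min\{m/2,\bar h\}$ is small enough. Both statements hold at $t=0$. Suppose that they hold at $t$.

Before projection, the new value of $x$ is $x_tp_t$, where $p_t=1+h_t(1-m-q_t+\zeta_t/x_t)$. We have
\[
\operatorname{Re}(1-m-q_t+\zeta_t/x_t)\ge1-m-\vartheta-\frac m2-\varepsilon\ge0.
\]
Thus $|p_t|\ge1$, and $x_{t+1}=x_tp_t/|p_t|$ has modulus $1$.

Before projection, the new value of $\omega$ is a convex combination of $\omega_t$ and $x_t+\zeta_t$. Both have modulus at most $2$, so this projection is inactive, and
\[
q_{t+1}=\frac{|p_t|}{p_t}\Big(q_t+\vartheta h_t\big(1-q_t+\zeta_t/x_t\big)\Big).
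\]
Since $h_t\le\varepsilon$ and $|\zeta_t|\le\varepsilon$, Taylor expansion at $p=1$ gives $|p_t|/p_t=1+\mathrm ih_t\operatorname{Im}q_t+\Ocal(h_t\varepsilon)$, uniformly over $q_t\in\mathcal B$. Hence there is a constant $C$, depending only on $\vartheta$, such that
\[
|q_{t+1}-q_t-h_tQ(q_t)|_P\le Ch_t\varepsilon.
\]
If also $\varepsilon\le c\tau/C$, we conclude that
\[
|q_{t+1}-q^\star|_P\le(1-2ch_t)\tau+ch_t\tau+Ch_t\varepsilon\le\tau.
\]
This completes the induction. \qed

\end{document}
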